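\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pos}[1]{[#1]_{+}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\zero}{\mathbf{0}}

\title{A Tight $\sqrt2-1$ Oracle Threshold for Objectives That Are\\ $k$-Submodular Only within Their Knapsack Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chen, Gao, Jiang, and Yang~\cite{source} gave a $(1/2-\varepsilon)$-approximation for nonnegative $k$-submodular maximization under a fixed number $d$ of knapsacks. Their algorithm queries only feasible labelings, but their proof applies $k$-submodularity to infeasible ones. We show that this is unavoidable. Call an objective \emph{$\beta$-local} if it is nonnegative and $k$-submodular on every support that uses at most $\beta$ times each budget. For every $k\ge2$ and fixed $d\ge1$, the best ratio for $1$-local objectives with polynomially many value queries is $\sqrt2-1$, up to an arbitrarily small loss. More generally, exceeding $\sqrt{\beta^2+2\beta-1}-\beta$ by a constant on $\beta$-local objectives takes exponentially many queries, even under one cardinality constraint. Ratios approaching $1/2$ are therefore impossible for $\beta<5/4$. A two-stage greedy algorithm matches the bound at $\beta=1$ and to first order in $\beta-1$, and achieves $1/2-\varepsilon$ for every $\beta\ge21/16$.
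\end{abstract}

\section{Introduction}
In $k$-submodular maximization under knapsacks, each chosen element receives one of $k$ labels, and the chosen set must respect $d$ budgets. The objective is normally assumed to be $k$-submodular on all labelings, including those that no solution can afford. This is a real restriction. Suppose that a seller sends a set $X_i$ of units to market $i$ and earns $\sum_i|X_i|(r_i-|X_i|)$. This revenue is $k$-submodular on supports of size at most $\min_{i\ne j}(r_i+r_j)/2$, and on no larger support.

For $k\ge2$ and fixed $d$, Chen, Gao, Jiang, and Yang~\cite{source} obtained the ratio $1/2-\varepsilon$ without monotonicity. Their algorithm never evaluates an infeasible labeling, so one may hope that their theorem needs no hypothesis outside the budgets. Their proof, however, follows a comparison labeling that contains both the current solution and the unselected part of an optimum. It can use twice each budget.

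We ask how far this factor two can be reduced. For $\beta\ge1$, call an objective \emph{$\beta$-local} if it is nonnegative and $k$-submodular on every support using at most $\beta$ times each budget. Solutions and the optimum must still obey the original budgets.

\begin{theorem}[Main result, informal]
Fix $k\ge2$ and $d\ge1$. Let $\alpha(\beta)$ be the supremum of the ratios achievable on $\beta$-local objectives under $d$ knapsacks by randomized algorithms with polynomially many value queries.
\begin{enumerate}
\item $\alpha(1)=\sqrt2-1$. For objectives that are also monotone on feasible labelings, the corresponding value is $1/2$.
\item $\alpha(\beta)\le\sqrt{\beta^2+2\beta-1}-\beta$. This is tight up to $O((\beta-1)^2)$ as $\beta\to1$.
\item $\alpha(\beta)<1/2$ for $\beta<5/4$, and $\alpha(\beta)\ge1/2$ for $\beta\ge21/16$.
\end{enumerate}
\end{theorem}

Thus the factor two in~\cite{source} can be lowered to $1.3125$, but not below $1.25$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the precise statements, and Table~\ref{tab:bounds} lists some values. The lower bound is exponential and allows infeasible queries. Our algorithm makes only feasible queries. The threshold $\sqrt2-1$ also holds for matroids when $k$-submodularity is assumed only on independent sets (Proposition~\ref{prop:matroid}).

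We prove no new hardness for objectives that are $k$-submodular everywhere. For that class, our result limits proofs: an analysis that invokes the hypotheses only on feasible supports cannot establish a constant ratio above $\sqrt2-1$ for any polynomial-query algorithm.

\begin{table}[ht]
\centering\small
\caption{Bounds for $\beta$-local objectives, $k\ge2$ and fixed $d$, up to $\varepsilon$. Decimals are rounded outward.}
\label{tab:bounds}
\begin{tabular}{@{}lccccc@{}}
\toprule
$\beta$ & $1$ & $1.1$ & $1.2$ & $5/4$ & $21/16$\\
\midrule
Achievable (Theorem~\ref{thm:upper}) & $\sqrt2-1$ & $0.450$ & $0.477$ & $0.488$ & $1/2$\\
Oracle limit (Theorem~\ref{thm:lower}) & $\sqrt2-1$ & $0.453$ & $0.486$ & $1/2$ & $0.518$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical overview}
The hard objective looks like the revenue from two markets. The first pays more initially, and both saturate at the same rate. A hidden set of elements escapes saturation in the first market, but typical queries cannot detect it. The two marginal revenues have a nonnegative sum until the total supply reaches $\beta$ budgets, however that supply is divided. Optimizing the difference between the markets gives the lower bound.

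The algorithm is analyzed with the Bellman potential of~\cite{top2,source}, a weighted average of the current and comparison values. We must now also keep the comparison labeling within $\beta$ budgets. In a first stage it is allowed to grow. In a second stage, we compensate for new elements by deleting optimum elements. The label probabilities depend on the current Bellman coefficient, and the surplus from selections pays for the deletions and for lowering the coefficient to zero. We handle several budgets by grouping elements according to the direction of their cost vectors.

\subsection{Related work}
\paragraph{Oracle bounds.}
For globally $k$-submodular objectives, the ratio $1/2$ is optimal when $k=2$~\cite{fmv,wz}. Iwata, Tanigawa, and Yoshida~\cite{ity} proved the limit $(k+1)/(2k)$, and Chen~\cite{chen} improved it to $k/(2k-1)$. These bounds apply to $\beta$-local objectives, but none is below $1/2$. We use the standard hidden-set argument~\cite{nw,fmv,vondrak}, with a one-sided cutoff as in~\cite{chen}.

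\paragraph{Matroids and knapsacks.}
The closest work besides~\cite{source} is that of Chen et al.~\cite{top2}. They introduced the proportional top-2 rule, proved the ratio $\sqrt2-1$ for a matroid or one knapsack by exchange arguments, and reached $1/2$ for one knapsack by a Bellman analysis. They also showed that no top-2 rule improves $\sqrt2-1$ within their exchange certificate. We show that, for $1$-local objectives, the same number limits all polynomial-query algorithms. Continuous methods exceed it for globally $k$-submodular objectives, including under a matroid~\cite{aggarwal,wwy}.

\paragraph{Ordinary submodular maximization.}
Du et al.~\cite{du} analyzed greedy algorithms for functions that are submodular only in a restricted sense. Norouzi-Fard et al.~\cite{norouzi} proved a streaming lower bound for algorithms limited to feasible queries; that model restricts the algorithm, whereas ours weakens the assumption on the objective. Our preprocessing uses partial enumeration as in~\cite{kst}. Grouping cost vectors after creating slack also appears in~\cite[Section~10]{dr}.

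\paragraph{Organization.}
Section~\ref{sec:prelim} gives the model and the label rule. Section~\ref{sec:lower} proves the lower bound. Sections~\ref{sec:potential} and~\ref{sec:implementation} analyze and implement the algorithm. The appendices verify the label rule and the coefficient schedule.

\section{Preliminaries}\label{sec:prelim}
Let $|V|=n$ and $k\ge2$. A labeling $\bx=(X_1,\ldots,X_k)$ consists of disjoint subsets of $V$, and $\supp(\bx)$ is their union. Write $\zero$ for the empty labeling and $\bx\preceq\by$ if $X_i\subseteq Y_i$ for all $i$. For disjoint supports, $\bx\sqcup\by$ is the combined labeling. Let $\Delta_{e,i}f(\bx)$ be the gain from giving label $i$ to an unselected element $e$, and put $\pos a=\max\{a,0\}$.

By the characterization of Ward and \v{Z}ivn\'y~\cite{wz}, $f$ is $k$-submodular on the labelings supported in $S$ if and only if
\begin{align}
\Delta_{e,i}f(\bx)&\ge\Delta_{e,i}f(\by),\label{eq:orthant}\\
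\Delta_{e,i}f(\by)+\Delta_{e,j}f(\by)&\ge0\qquad(i\ne j)\label{eq:pair}
\end{align}
whenever $\bx\preceq\by$, $e\notin\supp(\by)$, and $\supp(\by)\cup\{e\}\subseteq S$. These conditions are called orthant submodularity and pairwise monotonicity.

Each element has a label-independent cost vector $\mathbf c_e=(c_{j,e})_{j\le d}\ge0$, and all budgets equal one. The \emph{load} of $S$ is $\max_j\sum_{e\in S}c_{j,e}$. A labeling is feasible if its support has load at most one, and $\OPT$ is the largest feasible value. The objective is \emph{$\beta$-local} if it is nonnegative and $k$-submodular on the labelings supported in $S$, for every $S$ of load at most $\beta$. Its other values are arbitrary. A $\rho$-approximation always returns a feasible labeling and has expected value at least $\rho\OPT$.

Throughout, $\gamma=\beta-1$ and
\[
\phi(\lambda)=\frac{1-\lambda}{1+\lambda},\qquad R(\lambda)=-\lambda-2\log(1-\lambda),
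\]
so that $R'=1/\phi$ on $[0,1)$. Our two bounds are
\begin{align*}
U(\beta)&=\sqrt{\beta^2+2\beta-1}-\beta &&(\beta\ge1),\\
L(\beta)&=\min\Bigl\{\tfrac12,\ R^{-1}\bigl(\gamma+R(\sqrt{2-\gamma^2}-1)\bigr)\Bigr\} &&(1\le\beta\le4/3).
\end{align*}

\subsection{A coefficient-dependent top-2 rule}
Fix $\lambda\in[0,1/2]$. Let $\bg$ be a pairwise-monotone vector, meaning that any two entries have a nonnegative sum. Number the labels so that $g_1\ge g_2\ge\cdots\ge g_k$, and put $g^*=g_1\ge0$. The \emph{$\lambda$-rule} is the distribution $\bq=(p,1-p,0,\ldots,0)$, where
\[
p=\begin{cases}
1,&g_2\le0,\\
g_1/(g_1+g_2),&g_2>g_1/2\text{ and }\lambda\ge1/3,\\
1/(1+\lambda),&\text{otherwise.}
\end{cases}
\]
The middle case is the proportional rule of~\cite{top2}.

\begin{lemma}[Label certificate]\label{lem:label}
Let $\bv\le\bg$ be pairwise monotone, and put $W=(1-\lambda)\bq^{\mathsf T}\bg+\lambda\bq^{\mathsf T}\bv$. For every label $i$,
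\begin{align}
W&\ge\phi(\lambda)g^*,\label{eq:add}\\
W-\lambda v_i&\ge(\phi(\lambda)-\lambda)g^*,\label{eq:rep}\\
W-\lambda v_i&\ge\tfrac56(1-2\lambda)g^*\qquad\text{if }\lambda\ge1/3.\label{eq:rep2}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:label}.

\section{A hidden quadratic objective}\label{sec:lower}
\subsection{The construction}
Fix $\beta\ge1$, $\sigma\in[2/5,1]$, and integers $N\ge5$ and $B\ge1$. Put $\delta=1/N$ and $n=NB$. The only constraint is $|\supp(\bx)|\le B$; any further cost rows are zero. For a hidden set $O\subseteq V$ of size $B$, define
\[
a=\frac{|X_1|}{B},\qquad b=\frac{|X_2|+\cdots+|X_k|}{B},\qquad
u=\frac{|X_1\cap O|}{B},\qquad w=\pos{u-\delta a-\delta}.
\]
The reference objective and the hard objective are
\[
f_{\rm ref}(\bx)=(\beta+\sigma+2\delta)a-a^2+\int_0^b\pos{\beta-\sigma-2t}\,dt,
\qquad f_O(\bx)=f_{\rm ref}(\bx)+w^2.
\]

\begin{lemma}[Locality]\label{lem:local}
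The function $f_O$ is $\beta$-local and is orthant submodular on all labelings. If $\beta=\sigma=1$, it is monotone on feasible labelings.
\end{lemma}
\begin{proof}
Put $v=a-u$. The part of $f_O$ that depends on label $1$ is a continuously differentiable function $\Phi(u,v)$ on $[0,1]\times[0,\infty)$, with
\[
\partial_u\Phi=\beta+\sigma+2\delta-2a+2(1-\delta)w,\qquad
\partial_v\Phi=\beta+\sigma+2\delta-2a-2\delta w.
\]
Increasing $u$ or $v$ by $t$ increases $a$ by $t$ and changes $w$ by at most $t$. Hence both derivatives are nonincreasing in both variables. The remaining part of $f_O$ is concave in $b$. Each marginal is the integral of one partial derivative over an interval of length $1/B$, so~\eqref{eq:orthant} holds everywhere.

Since $0\le w\le1$, both derivatives of $\Phi$ are at least $\beta+\sigma-2a$. Integration gives, for $i\ge2$,
\[
B\Delta_{e,1}f_O(\bx)\ge\beta+\sigma-2a-\frac1B,\qquad
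B\Delta_{e,i}f_O(\bx)\ge\Bigl[\beta-\sigma-2b-\frac1B\Bigr]_+.
\]
Their sum is at least $2(\beta-a-b-1/B)$, which is nonnegative when $|\supp(\bx)|+1\le\beta B$. Labels other than $1$ always have nonnegative marginals. This proves~\eqref{eq:pair} up to load $\beta$.

Nonnegativity up to load $\beta$ follows from $a\le\beta$. If $\beta=\sigma=1$ and $|X_1|<B$, the bound for label $1$ is positive, which gives the last claim.
\end{proof}

\begin{lemma}[Value gap]\label{lem:gap}
Let $\rho=(\beta-\frac12+\frac12\sigma^2)/(\beta+\sigma)$. Every feasible $\bx$ satisfies $f_{\rm ref}(\bx)\le(\rho+4\delta)\OPT$, where $\OPT$ is the optimum of $f_O$.
\end{lemma}
\begin{proof}
Giving label $1$ to exactly $O$ shows that
\[
\OPT\ge\beta+\sigma+2\delta-1+(1-2\delta)^2\ge\beta+\sigma-2\delta\ge1.
\]
Completing a square and using $\pos{\gamma+t}\le\gamma+\pos t$ give
\[
(\beta+\sigma)a-a^2\le\gamma a+\frac{(1+\sigma)^2}{4},\qquad
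\int_0^b\pos{\beta-\sigma-2t}\,dt\le\gamma b+\frac{(1-\sigma)^2}{4}.
\]
For $a+b\le1$ we conclude that
\[
f_{\rm ref}(\bx)\le\gamma+\frac{1+\sigma^2}{2}+2\delta
=\rho(\beta+\sigma)+2\delta\le\rho(\OPT+2\delta)+2\delta.
\]
The claim follows because $\rho\le1\le\OPT$.
\end{proof}

\subsection{The query lower bound}
\begin{theorem}[Oracle limit]\label{thm:lower}
Let $k\ge2$, $\beta\ge1$, $0<\varepsilon<1$, and $N=\lceil8/\varepsilon\rceil$. Any randomized $(U(\beta)+\varepsilon)$-approximation for $\beta$-local objectives under one cardinality constraint makes at least
\[
\tfrac{\varepsilon}{2}\exp(2n/N^3)-1
\]
value queries in the worst case, for every $n$ divisible by $N$. The same bound holds for the ratio $1/2+\varepsilon$ on $1$-local objectives that are monotone on feasible labelings.
\end{theorem}
\begin{proof}
For the first claim take $\sigma=U(\beta)$, which lies in $[\sqrt2-1,1)$. It satisfies $\sigma^2+2\beta\sigma=2\beta-1$, so $\rho=\sigma$. For the second take $\beta=\sigma=1$, so $\rho=1/2$. By Lemma~\ref{lem:local}, each $f_O$ is an admissible input.

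Choose $O$ uniformly among the $B$-subsets of $V$. By symmetry, $\OPT$ does not depend on $O$. For any fixed labeling, feasible or not, $\E u=|X_1|/n=\delta a$. Hoeffding's inequality for sampling without replacement~\cite{hoeffding} gives
\[
\Pr[f_O(\bx)\ne f_{\rm ref}(\bx)]=\Pr[u>\E u+\delta]\le e^{-2\delta^2B}=e^{-2n/N^3}.
\]

Suppose that the algorithm makes at most $q$ queries. Fix its random choices and run it on $f_{\rm ref}$, stopping it if it attempts more than $q$ queries. The queries and the output, if any, are independent of $O$. Except with probability $(q+1)e^{-2n/N^3}$, the two objectives agree on all of them. In that event the run on $f_O$ is identical, and Lemma~\ref{lem:gap} bounds its value. Otherwise its value is at most $\OPT$. Averaging over the random choices yields
\[
\rho+\varepsilon\le\rho+4\delta+(q+1)e^{-2n/N^3}.
\]
Since $4\delta\le\varepsilon/2$, the bound follows.
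\end{proof}

Neither half of the marginal characterization suffices alone beyond load $\beta$. The hard functions already satisfy~\eqref{eq:orthant} everywhere. Alternatively, redefine $f_O$ and $f_{\rm ref}$ to equal $C|\supp(\bx)|$ at loads above $\beta$, with $C$ sufficiently large. They are then nonnegative and satisfy~\eqref{eq:pair} everywhere, and the proof is unchanged.

\section{A two-stage Bellman potential}\label{sec:potential}
\subsection{The comparison labeling}
We use the comparison framework of~\cite{top2,source}. Fix an objective $F$ and a feasible labeling $\bo$. Initially all elements of $\supp(\bo)$ are \emph{pending}. An element stops being pending when the algorithm selects it or the analysis \emph{deletes} it. Deleted elements remain available to the algorithm.

Let $\bs$ be the current labeling. The comparison labeling $\bz$ consists of $\bs$ and the pending elements with their labels from $\bo$. For the current coefficient $\lambda$, put
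\[
D=F(\bz)-F(\bs),\qquad \Psi=F(\bs)+\lambda D.
\]
Selecting a pending element is a \emph{replacement}; any other selection is an \emph{addition}.

Suppose that $e$ is selected and labeled by the $\lambda$-rule for its marginal vector $\bg$ at $\bs$. Write $g_e^*$ for the largest entry of $\bg$. Let $\bv$ be the marginal vector of $e$ at $\bz$, after removing $e$ if it is pending. The conditional expected change in $\Psi$ is $W$ for an addition and $W-\lambda v_{\bo(e)}$ for a replacement. If $F$ is $k$-submodular on $\supp(\bz)\cup\{e\}$, then $\bv\le\bg$ and both vectors are pairwise monotone. Thus~\eqref{eq:add} applies to additions, and~\eqref{eq:rep}--\eqref{eq:rep2} apply to replacements.

This already settles matroids. The proof is the exchange argument of~\cite{top2}, with the deletion made before the addition.

\begin{proposition}[Matroids]\label{prop:matroid}
If $f$ is nonnegative and $k$-submodular on each independent set of a matroid, then $O(n^2k)$ value queries suffice for the ratio $\sqrt2-1$. Any larger constant ratio requires exponentially many queries, even for uniform matroids.
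\end{proposition}
\begin{proof}
Take $F=f$, an optimal $\bo$, and $\lambda=\sqrt2-1$, so that $\phi(\lambda)=\lambda$. Among the elements that can be added independently, repeatedly select one maximizing $g_e^*$ and apply the $\lambda$-rule.

We keep $\supp(\bz)$ independent. If $e$ would create a circuit in it, this circuit contains a pending element $e'$. That element was also a candidate, so $g^*_{e'}\le g^*_e$. Delete $e'$ first. This lowers $\Psi$ by at most $\lambda g^*_e$, which~\eqref{eq:add} covers. Replacements have nonnegative expected change by~\eqref{eq:rep}. At the end $\supp(\bs)$ is a base, so $\bz=\bs$ and $\E f(\bs)\ge(1-\lambda)f(\zero)+\lambda\OPT\ge\lambda\OPT$. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Parameters}
Fix $1\le\beta\le4/3$ and $0<\varepsilon<1/2$. Given an initial coefficient $\theta$ and a step size $h>0$, put $T_1=\lfloor\gamma/h\rfloor$ and define
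\begin{align}
\lambda_0&=\theta,&\lambda_i&=\lambda_{i-1}-(h-h^2)\phi(\lambda_{i-1})\qquad(1\le i\le T_1),\label{eq:sched1}\\
\mu_0&=\lambda_{T_1},&\mu_i&=\left[\mu_{i-1}-\frac{h(\phi(\mu_{i-1})-\mu_{i-1})-h^2}{1-ih}\right]_+.\label{eq:sched2}
\end{align}

\begin{lemma}[Coefficient schedule]\label{lem:schedule}
There is $\theta\in(L(\beta)-\varepsilon/2,L(\beta))$ such that the following hold for all sufficiently small $h$. Every $\lambda_i$ lies in $[1/3,1/2]$. The sequence $\mu_i$ first reaches zero at an index $T_2$ with $T_2h<1-\gamma$. Finally, $\phi(\mu_i)-\mu_i\ge h$ for $0\le i\le T_2$.
\end{lemma}
Appendix~\ref{app:schedule} gives the proof. Fix such a $\theta$ and set
\[
\eta=\frac{\varepsilon}{4d+1},\qquad K=\left\lceil\frac{2(d+1)}{\eta}\right\rceil,\qquad
J=(K+1)^d,\qquad \pi=\frac{\eta}{4J}.
\]
Choose $h\le\min\{1/10,\pi/(2d+4)\}$ satisfying the lemma, and put
\[
\xi=h^2\pi,\qquad\kappa=\xi/2,\qquad H=\lceil d/(\kappa\eta)\rceil.
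\]
These parameters depend only on $d$, $\varepsilon$, and $\beta$.

\subsection{Prefixes and cost types}
A feasible labeling $\by$ defines a \emph{residual instance} with objective $F(\bx)=f(\by\sqcup\bx)$. For each exhausted row, discard the remaining elements of positive cost in that row and ignore the row. Rescale the other remaining budgets to one. Then discard every element whose rescaled cost exceeds $\kappa$ in some row.

The function $F$ is $\beta$-local. Indeed, if $\by$ uses $t$ of an original budget, then residual load at most $\beta$ gives total consumption at most $t+\beta(1-t)\le\beta$.

\begin{lemma}[A prefix with slack]\label{lem:prefix}
Some feasible $\by$ with at most $H$ elements has a residual labeling $\bo$ of load at most $1-\eta$ with $F(\bo)\ge(1-\varepsilon)\OPT$.
\end{lemma}
\begin{proof}
Take an optimum of minimal support and order its labeled elements greedily by marginal gain. Call these gains their weights. They are nonincreasing by~\eqref{eq:orthant}, positive by minimality, and sum to at most $\OPT$. By~\eqref{eq:orthant}, removing any set of elements loses at most its total weight.

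Let $\by$ consist of the first $H$ elements, or all of them if there are fewer. Each later element has weight at most $\OPT/H$, and none has positive cost in an exhausted row. At most $d/\kappa$ of them are discarded as too large, losing weight at most $\eta\OPT$.

Now consider each row whose residual cost still exceeds $1-\eta$. Remove elements of positive cost in increasing order of weight per unit cost, until cost at least $\eta$ has been removed. The removed cost is at most $\eta+\kappa\le2\eta$. The removed weight is therefore at most $2\eta\OPT/(1-\eta)\le4\eta\OPT$. The total loss is at most $(4d+1)\eta\OPT$.
\end{proof}

In a residual instance, define the \emph{size} of $e$ by $\ell_e=\max_jc_{j,e}+\kappa/n$, so that $0<\ell_e\le\xi$. Its \emph{type} is the vector $\mathbf c_e/\ell_e$, rounded up coordinatewise to multiples of $1/K$. There are at most $J$ types. Let $V_\tau$ be the elements of type $\tau$, and write $\ell(S)=\sum_{e\in S}\ell_e$.

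For the rest of this section fix $\by$ and $\bo$ from Lemma~\ref{lem:prefix}. Put $O=\supp(\bo)$ and $M_\tau=\ell(O\cap V_\tau)+\pi$. Then $\ell(O)\le d+1$ and $M_\tau\le d+2$. In every row $j$,
\[
\sum_\tau(M_\tau+\pi)\tau_j\le(1-\eta)+\frac{d+1}{K}+2\pi J\le1.
\]
Since $\mathbf c_e\le\ell_e\tau$ for $e\in V_\tau$, it follows that
\begin{equation}\label{eq:load}
\ell(S\cap V_\tau)\le t(M_\tau+\pi)\text{ for all }\tau
\quad\Longrightarrow\quad S\text{ has load at most }t.
\end{equation}

\subsection{The guided run}
A \emph{greedy step} in type $\tau$ considers the unselected elements of $V_\tau$ that can be added feasibly. It selects one maximizing $g_e^*/\ell_e$ and labels it by the rule for the current coefficient.

The \emph{guided run} starts from $\bs=\zero$ and proceeds in rounds. Each round makes one batch of greedy steps in each type, in a fixed order. A batch ends as soon as its target below is met or no step is possible; it may be empty. The targets depend on $\bo$, a dependence removed in Section~\ref{sec:implementation}.

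\paragraph{Stage I.}
Let $x_\tau$ be the total size of the additions of type $\tau$ so far. Let $m_\tau$ be $\pi$ plus the current pending size of that type. Round $i=1,\ldots,T_1$ uses coefficient $\lambda_{i-1}$ and the target $x_\tau\ge ih\,m_\tau$. Nothing is deleted. After the round, the coefficient becomes $\lambda_i$.

\paragraph{Stage II.}
Freeze each $m_\tau$ at its value at the end of Stage~I. Round $i=1,\ldots,T_2$ uses coefficient $\mu_{i-1}$, and the target is a batch of size at least $hm_\tau$. After all batches, delete pending elements of each type one at a time until their size is at most $(1-ih)m_\tau$. The coefficient then becomes $\mu_i$.

\begin{lemma}[Load invariants]\label{lem:invariant}
Throughout the guided run, $\bs$ is feasible and stays feasible if any one element is added. The comparison labeling has load at most $\beta$.
\end{lemma}
\begin{proof}
In round $i$ of Stage~I, a step in type $\tau$ is made only if $x_\tau-ih\,m_\tau<0$, and it raises this quantity by at most $\xi$. Increasing $i$ lowers the quantity. By induction,
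\begin{equation}\label{eq:overshoot}
x_\tau-ih\,m_\tau\le\xi\qquad\text{throughout round }i.
\end{equation}
Thus the selected size in type $\tau$ is
\[
M_\tau-m_\tau+x_\tau\le M_\tau-(1-\gamma)m_\tau+\xi,
\]
and the pending size is at most $m_\tau$.

During round $i$ of Stage~II, these two sizes are at most
\[
M_\tau-(1-\gamma)m_\tau+\xi+i(hm_\tau+\xi)
\qquad\text{and}\qquad(1-(i-1)h)m_\tau.
\]
Here $ih<1-\gamma$, $(i+2)\xi\le(h+2h^2)\pi\le\pi/2$, and $hm_\tau\le\pi/2$. In both stages, the selected size plus $\xi$ is therefore at most $M_\tau+\pi$. The selected and pending sizes together are at most $M_\tau+\gamma m_\tau+\pi\le\beta(M_\tau+\pi)$. Apply~\eqref{eq:load}.
\end{proof}

\begin{proposition}[Bellman comparison]\label{prop:bellman}
The final labeling of the guided run satisfies $\E F(\bs)\ge\theta F(\bo)$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:invariant} justifies every use of~\eqref{eq:orthant} and~\eqref{eq:pair} below. It also shows that a batch misses its target only if its whole type has been selected.

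We give each selection a nonnegative \emph{credit}, fixed before its label is sampled and no larger than the conditional expected change in $\Psi$. We show that, on every outcome, the credits of a round cover the decrease of $\Psi$ at the end of that round.

Consider a round with coefficient $\lambda$. After its selections, let $p_\tau\ge0$ be the largest value of $g_e^*/\ell_e$ among unselected elements of type $\tau$, or zero if there are none. Greedy choice and~\eqref{eq:orthant} give three facts.
\begin{enumerate}
\item[(a)] Each element of type $\tau$ selected in this round had $g_e^*\ge p_\tau\ell_e$ when selected.
\item[(b)] Deleting a pending element $e$ of type $\tau$ lowers $\Psi$ by at most $\lambda p_\tau\ell_e$.
\item[(c)] Before and after deletions, $D\le\sum_\tau p_\tau\,\ell(\text{pending elements of type }\tau)$.
\end{enumerate}
Put $P=\sum_\tau p_\tau m_\tau$, evaluated at the end of the round. Let $a_\tau$ and $b_\tau$ be the total sizes of the round's replacements and additions of type $\tau$. Types with $p_\tau=0$ cause no loss, so we need only count credits in types that met their targets. Recall that $\xi\le h^2m_\tau$.

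\emph{Round $i$ of Stage I.} Put $\chi=(i-1)h$. Since $1/3\le\phi\le1/2$ on $[1/3,1/2]$, recursion~\eqref{eq:sched1} gives $\lambda\le1/2-(1-h)\chi/3$. Hence
\[
\tfrac56(1-2\lambda)\ge\tfrac59(1-h)\chi\ge\chi/2\ge\phi(\lambda)\chi.
\]
By~\eqref{eq:add} and~\eqref{eq:rep2}, we may credit $\phi(\lambda)g_e^*$ to an addition and $\chi\phi(\lambda)g_e^*$ to a replacement.

The quantity $x_\tau-\chi m_\tau$ increases by exactly $b_\tau+\chi a_\tau$ during the round. It starts at most $\xi$ by~\eqref{eq:overshoot} and ends at least $hm_\tau$. By~(a), the total credit is at least
\[
\phi(\lambda)\sum_\tau p_\tau(hm_\tau-\xi)\ge(h-h^2)\phi(\lambda)P=(\lambda_{i-1}-\lambda_i)P.
\]
Since $D\le P$ by~(c), this covers the change of coefficient.

\emph{Round $i$ of Stage II.} By~\eqref{eq:add} and~\eqref{eq:rep}, we may credit $\phi(\lambda)g_e^*$ to an addition and $(\phi(\lambda)-\lambda)g_e^*$ to a replacement. Both are nonnegative by Lemma~\ref{lem:schedule}.

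Before deletions, the pending size of type $\tau$ is at most $(1-(i-1)h)m_\tau-a_\tau$. If deletions occur, their total size is therefore at most $hm_\tau-a_\tau+\xi\le b_\tau+\xi$. By~(a) and~(b), the credit left after paying for them is at least
\[
\sum_\tau p_\tau\bigl[(\phi(\lambda)-\lambda)(a_\tau+b_\tau)-\lambda\xi\bigr]
\ge\bigl[h(\phi(\lambda)-\lambda)-h^2\bigr]P.
\]
By~\eqref{eq:sched2}, this is at least $(\mu_{i-1}-\mu_i)(1-ih)P$, where $\mu_{i-1}\ge\mu_i$. Now $D\le(1-ih)P$ by~(c), so the change of coefficient is again covered.

There are at most $n$ selections. Summing their conditional inequalities shows that the expected final potential is at least the initial potential $(1-\theta)F(\zero)+\theta F(\bo)$. The final coefficient is zero and $F(\zero)\ge0$, which proves the claim.
\end{proof}

\section{Implementation, approximation, and query complexity}\label{sec:implementation}
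The guided run uses the optimum only to choose its prefix and batch lengths. We enumerate both. As in~\cite{source}, branches share the labels sampled before they separate.

\begin{enumerate}
\item For every feasible $\by$ with at most $H$ elements, form the residual instance and its types. Start a tree whose root holds $\zero$. Its levels are the pairs consisting of a round and a type, in the order of the guided run.
\item At a node, start from its labeling and make greedy steps, with that level's type and coefficient, until none is possible. Use fresh randomness. Create one child for each initial segment of this sequence, including the empty segment.
\item Return the best labeling $\by\sqcup\bs$ over all prefixes and leaves.
\end{enumerate}

\begin{theorem}[Approximation guarantee]\label{thm:upper}
Let $k\ge2$, $d\ge1$, $1\le\beta\le4/3$, and $0<\varepsilon<1/2$. The algorithm is an $(L(\beta)-\varepsilon)$-approximation for $\beta$-local objectives under $d$ knapsacks. It makes at most $(nk+1)^{C(d,\varepsilon,\beta)}$ value queries, all feasible. For $1$-local objectives that are monotone on feasible labelings, a variant achieves $1/2-\varepsilon$ with a query bound of the same form.
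\end{theorem}
\begin{proof}
All queries and outputs are feasible by the definition of a greedy step. There are at most $(nk+1)^H$ prefixes. Each tree has depth at most $J(T_1+T_2)\le J/h$. Each node has at most $n+1$ children and uses $O(n^2k)$ queries. This gives the query bound.

In the tree of the prefix from Lemma~\ref{lem:prefix}, always follow the child at which the guided batch ends. Whether a batch has ended depends only on the selections already made. This path therefore has the distribution of the guided run. Its leaf is an output candidate, so Proposition~\ref{prop:bellman} gives expected value at least
\[
\theta(1-\varepsilon)\OPT\ge(L(\beta)-\varepsilon)\OPT.
\]

In the monotone case take $\beta=1$, so that Stage~I is empty, and always choose the best label. The comparison labeling is feasible, so $\bv\ge0$. Thus~\eqref{eq:add} and~\eqref{eq:rep} hold with $\phi(\lambda)$ replaced by $1-\lambda$. Make the same replacement in~\eqref{eq:sched2}. Appendix~\ref{app:schedule} shows that the schedule then works with $\theta=(1-\varepsilon)/2$. The analysis of Stage~II is unchanged.
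\end{proof}

Appendix~\ref{app:schedule} also checks that $L(1)=U(1)=\sqrt2-1$, that $U-L=O(\gamma^2)$ near $\beta=1$, and that $U(5/4)=L(21/16)=1/2$. A $\beta$-local objective is $\beta'$-local for every $1\le\beta'\le\beta$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore prove all parts of the main result.

\section{Conclusion}
When $k$-submodularity is assumed only within the budgets, the oracle threshold is $\sqrt2-1$ for non-monotone objectives and $1/2$ for monotone ones, for every $k\ge2$ and fixed $d$. The non-monotone guarantee of~\cite{source} thus depends on the objective at labelings that its algorithm never queries. The critical load lies between $5/4$ and $21/16$.

We have not determined this load exactly, nor the threshold for $1<\beta<21/16$. It also remains open whether the loss $\varepsilon$ can be removed for $1$-local objectives under several knapsacks.

\appendix
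\section{Proof of the label certificate}\label{app:label}
Inequality~\eqref{eq:rep} follows from~\eqref{eq:add} because $v_i\le g^*$. We prove the other two.

Suppose that $g_2\le0$. Then $v_i\le0$ for $i\ge2$, and $v_1\ge-v_2\ge0$. Both $W$ and $W-\lambda v_i$ are at least $(1-\lambda)g^*$, which suffices.

Otherwise scale so that $g_1=1$ and $g_2=t\in(0,1]$. Since $p\ge1/2$ and $v_1\ge-v_2\ge-t$,
\[
\bq^{\mathsf T}\bv=(2p-1)v_1+(1-p)(v_1+v_2)\ge-(2p-1)t.
\]
Consequently,
\[
W\ge(1-\lambda)(p+(1-p)t)-\lambda(2p-1)t
=\phi(\lambda)+(t-\phi(\lambda))(1-(1+\lambda)p).
\]
The last product vanishes if $p=1/(1+\lambda)$. In the other case, $p=1/(1+t)$ and $t>1/2\ge\max\{\lambda,\phi(\lambda)\}$, so both factors are positive. This proves~\eqref{eq:add}.

Now let $\lambda\ge1/3$. As in~\cite{top2}, we have
\[
v_1-\bq^{\mathsf T}\bv=(1-p)(v_1-v_2)\le2(1-p),\qquad
v_i-\bq^{\mathsf T}\bv\le2pt\quad(i\ge2).
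\]
If $t>1/2$, both bounds equal $2t/(1+t)$. This is at most $\bq^{\mathsf T}\bg=(1+t^2)/(1+t)$, which is at least $5/6$. Hence $W-\lambda v_i\ge(1-2\lambda)\bq^{\mathsf T}\bg\ge\frac56(1-2\lambda)$.

If $t\le1/2$, then $p=1/(1+\lambda)$ and
\[
W-\lambda v_1\ge(1-\lambda)p-2\lambda(1-p)=1-2\lambda.
\]
For $i\ge2$, inequality~\eqref{eq:add} gives
\[
W-\lambda v_i\ge\phi(\lambda)-\frac\lambda2
=1-2\lambda+\frac{\lambda(3\lambda-1)}{2(1+\lambda)}\ge1-2\lambda.
\]
This proves~\eqref{eq:rep2}.\qed

\section{The schedule and the constants}\label{app:schedule}
\paragraph{Proof of Lemma~\ref{lem:schedule}.}
We use the standard convergence of Euler's method. For a smooth differential equation on a compact interval, the iterates converge uniformly if the initial values converge and the error in each step is $O(h^2)$.

Recursion~\eqref{eq:sched1} is such a scheme for $\lambda'=-\phi(\lambda)$ on $[0,\gamma]$. Its solution ends at the value $\bar\lambda$ given by $R(\bar\lambda)=R(\theta)-\gamma$. The condition $\theta<L(\beta)$ implies $\bar\lambda<\sqrt{2-\gamma^2}-1$. As $\theta$ increases to $L(\beta)$,
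\[
R(\bar\lambda)\longrightarrow\min\bigl\{R(\sqrt{2-\gamma^2}-1),\ R(1/2)-\gamma\bigr\}>R(1/3).
\]
Here we used $\gamma\le1/3$, $\sqrt{17}/3-1>1/3$, and $R(1/2)-R(1/3)=2\log(4/3)-1/6>1/3$. Fix $\theta$ in the required interval with $\bar\lambda>1/3$. For small $h$, all $\lambda_i$ lie in $[1/3,1/2]$, and $\mu_0\to\bar\lambda$ as $h\to0$.

Since $\bar\lambda<\sqrt2-1$, we have $\phi(\bar\lambda)>\bar\lambda$. Thus $\phi(\mu_0)-\mu_0\ge h$ for small $h$. The function $\phi(\mu)-\mu$ is decreasing. By induction, the $\mu_i$ are nonincreasing and all satisfy this inequality.

Without its truncation, recursion~\eqref{eq:sched2} is an Euler scheme on the grid $r=1-ih$ for
\[
\frac{d\mu}{dr}=\frac{\phi(\mu)-\mu}{r},\qquad\mu(1)=\bar\lambda.
\]
The solution is $\mu(r)=\sqrt{2-\omega^2/r^2}-1$, where $\omega=\sqrt{2-(1+\bar\lambda)^2}$ satisfies $\gamma<\omega<1$. Choose $\omega'$ strictly between $\max\{\gamma,\omega/\sqrt2\}$ and $\omega$. The solution is smooth on $[\omega',1]$ and negative at $\omega'$. For small $h$, the truncated sequence therefore reaches zero at a grid point $1-T_2h\ge\omega'>\gamma$.\qed

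In the monotone variant the equation is $d\mu/dr=(1-2\mu)/r$, with $\mu(1)=(1-\varepsilon)/2$. Its solution satisfies $1-2\mu=\varepsilon/r^2$ and crosses zero at $r=\sqrt\varepsilon>0$. The same argument gives $T_2h<1$ and $1-2\mu_i\ge h$.

\paragraph{Values of the bounds.}
Substitution gives $L(1)=U(1)=\sqrt2-1$. Both functions are smooth near $\beta=1$, with
\[
U'(1)=\sqrt2-1,\qquad L'(1)=\phi(\sqrt2-1)=\sqrt2-1.
\]
Hence $U-L=O(\gamma^2)$. The function $U$ is strictly increasing, and $U(5/4)=7/4-5/4=1/2$. Finally, at $\gamma=5/16$ we have $\sqrt{2-\gamma^2}-1>0.3792$, and
\[
\gamma+R(0.3792)>0.3125+0.5742>0.8863>R(1/2).
\]
Therefore $L(21/16)=1/2$.

\end{document}
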